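# THE EXACT ASYMPTOTIC ERROR OF AD-HOC MICROPHONE ARRAY CALIBRATION FOR RANDOM PLANAR ARRAYS WITH A FIXED MEASUREMENT RANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $N$ microphones placed independently and uniformly on a disc of radius $a$. Distances above a fixed range $d_{\max}<a$ are missing, and each shorter distance is measured with a fixed probability $p$. These parameters are known. Taghizadeh, Asaei, Garner and Bourlard bounded the calibration error by $C_1a^2/p+C_2\varsigma d_{\max}^2/\sqrt{pN}$, where $\varsigma$ is the relative noise level. We determine the optimal error as $N\to\infty$, including its leading constant. For Gaussian noise with any fixed $\varsigma>0$, the smallest root-mean-square error is $(c_*+o(1))\,a^2/(pN)$. The constant $c_*$ depends only on $d_{\max}/a$ and $p$, and is given by a recursion on a Poisson tree. For every $\varepsilon>0$, an algorithm with $O(N^2)$ operations attains $c_*+\varepsilon$ with probability greater than $1-N^{-3}$ for large $N$. It reads only which distances are missing, so its guarantee holds for any noise.

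**Index Terms** – Ad-hoc microphone array calibration, Structured missing distances, Random geometric graphs, Exact Bayes risk

## 1. INTRODUCTION

The geometry of an ad hoc microphone array can be recovered from estimates of its pairwise distances. When these estimates come from the coherence of a diffuse sound field, they are available only up to a range $d_{\max}$, and some shorter ones are lost too. This paper asks how accurately a large array can be calibrated from such data.

Taghizadeh et al. [1] treated the task as Euclidean distance matrix completion. For a table of radius $a$ and a fixed range, their main theorem states that

$$\operatorname{dist}(\mathbf X,\hat{\mathbf X})\le C_1\frac{a^2}{p}+C_2\,\varsigma\,\frac{d_{\max}^2}{\sqrt{pN}}\tag{1}$$

with probability greater than $1-N^{-3}$, under a smallness condition on the right-hand side. The first term does not decrease with $N$. The journal version [2] replaces it by $C_1a^2\log_2N/(pN)$, with a proof that lets the fraction of out-of-range pairs vanish as $N$ grows. Javanmard and Montanari [3] analyzed a semidefinite program under bounded adversarial noise.

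Other work recovers positions from connectivity alone [4]. For a square and a fixed range, Dani et al. [5] obtained a maximal error of $O(\sqrt{\log N/N})$ from graph distances and common neighbors. The closest result is due to Huang et al. [6, Proposition 2.7]. On a sphere of fixed dimension, with no random deletions, they obtained a maximal error of $O(\log^2N/N)$ and identified $1/N$ as the natural resolution. These results concern orders of magnitude and do not determine an optimal constant.

In this paper, we find the exact first-order error in the model and error measure of [1, 2], for fixed $p$ and fixed $d_{\max}<a$, and we approach it in quadratic time. The difficulty is that, at resolution $1/N$, each microphone is located by a bounded number of partners at distance nearly $d_{\max}$. Those partners are as uncertain as the microphone itself, so the limit is an inference problem on an infinite tree. A lower bound follows by revealing the true positions deep in the tree. The main step shows that an estimator can do equally well without them.

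Several of the ideas have precedents. Rates of $1/N$ with Poisson limits are classical for discontinuous likelihoods with finitely many parameters [7]. We use local weak convergence [8], and our initial estimate uses common neighbors as in [5]. The comparison of trees with and without revealed boundary values is known in community detection as robust reconstruction and boundary irrelevance [9–11]. We carry it out through an entropy identity, which is a network analogue of Amari's law that a noiseless classifier with $d$ parameters has predictive entropy about $d/t$ after $t$ examples [12].

Section 2 describes the measurements and the tree. Section 3 gives the estimator. The theorem is stated in Section 4 and proved in Section 5, and Section 6 concludes.

## 2. DISTANCE MEASUREMENTS

### 2.1. Measurement Model

The positions $x_1,\dots,x_N$ are independent and uniform on a disc of radius $a$, and $d_{ij}=|x_i-x_j|$. The pair $\{i,j\}$ is measured when

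$$A_{ij}=B_{ij}\mathbf 1\{d_{ij}\le d_{\max}\}$$

equals one, where the $B_{ij}$ are independent Bernoulli($p$) variables. The measured value is $d_{ij}(1+\Upsilon_{ij})$. *Gaussian noise* means that the $\Upsilon_{ij}$ are independent $\mathcal N(0,\varsigma^2)$ variables, independent of everything else.

The parameters $a$, $p\in(0,1]$ and $r=d_{\max}/a\in(0,1)$ are known and fixed. By scaling we take $a=1$, except in the statement of the theorem. We write $D$ for the closed unit disc and $\mu$ for its uniform law.

### 2.2. Tree Model for the Pairs Near the Range Limit

Let $de$ be arc length on the unit circle, and put

$$\lambda_x(de)=\frac r\pi\mathbf 1\{x+re\in D\}\,de,\qquad \Lambda(dx,de)=\mu(dx)\lambda_x(de).$$

The measure $\Lambda$ has mass at most $2r$ and is invariant under the reversal $(x,e)\mapsto(x+re,-e)$.

Let $Q(dx,d\theta)=\mu(dx)Q_x(d\theta)$ be a law on $D\times\mathbb R^2$. The *tree model with prior $Q$* is generated as follows.

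1. The root $o$ has location $x_o\sim\mu$.
2. The children $j$ of a vertex $i$ are the points $(e_j,t_j)$ of a Poisson process with intensity $\lambda_{x_i}(de)\,dt$, $t\in\mathbb R$. Their locations are $x_j=x_i+re_j$.
3. Each vertex receives an independent hidden vector $\theta_i\sim Q_{x_i}$.
4. The edge from $i$ to its child $j$ receives a Bernoulli label $\alpha_j$ with mean $p\,\mathbf 1\{t_j+\langle e_j,\theta_j-\theta_i\rangle\le0\}$.

The observation $\mathcal O$ consists of the tree, its locations, the $t_j$ and the labels. We write $\operatorname{mmse}(Q)=\mathbb E|\theta_o-\mathbb E[\theta_o\mid\mathcal O]|^2$.

Translation invariance of $dt$ gives a *shifting property*. Suppose that vectors $\chi_i$ are attached independently, with laws depending only on the locations. Replacing every $t_j$ by $t_j+\langle e_j,\chi_j-\chi_i\rangle$ then preserves the joint law of the unlabelled tree and the $\chi_i$.

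If only edges with $|t_j|\le T$ are used, Bayes' rule computes the posterior $\nu_i$ of $\theta_i$, given its subtree, by

$$\nu_i(du)\propto Q_{x_i}(du)\prod_{j:\,|t_j|\le T}\psi_j^{\alpha_j}(u),\qquad \psi_j^1(u)=p\,\nu_j\{u':t_j+\langle e_j,u'-u\rangle\le0\},\tag{2}$$

where $\psi_j^0=1-\psi_j^1$.

For $M\ge1$, take every $Q_x$ to have the density

$$\kappa_M(u)=\frac3{\pi M^2}\left(1-|u|^2/M^2\right)_+^2 .$$

Edges with $|t_j|>2M$ then carry no information. Run (2) with $T=2M$, starting from $\nu_j=\delta_{\theta_j}$ at depth $\ell$. Let $V_{M,\ell}$ be the expected trace of the covariance of $\nu_o$. This is the mean-square error at the root when the hidden vectors at depth $\ell$ are revealed, and it involves only an almost surely finite tree. Define

$$V=\sup_{M,\ell}V_{M,\ell},\qquad c_*=c_*(r,p)=p\sqrt{V/2}.\tag{3}$$

## 3. GEOMETRY ESTIMATION

The estimator has three stages and two accuracy parameters, $\eta\in(0,1/4]$ and an integer $k$. It also uses constants $n_0,\delta,h_*,\delta_0,b$, which depend only on $r$ and are fixed in Section 5.2. The first two stages set aside some microphones, chosen by index, as *references*. Their positions are unknown too.

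### 3.1. Initial Positions

Let $\gamma(x,x')=\mu(B(x,r)\cap B(x',r))$, where $B(x,r)$ is the disc of radius $r$ about $x$. This function is 1-Lipschitz in each argument. Set aside $\lceil\sqrt N\rceil$ *witnesses* and $\lceil\log^2N\rceil$ *candidates*. Let $\hat\gamma_{ij}$ be the fraction of witnesses measured with both $i$ and $j$, divided by $p^2$, or by $p$ if $i=j$.

Fix a $\delta_0$-net $z_1,\dots,z_I$ in $D$. Search for distinct candidates $j_1,\dots,j_I$ with

$$|\hat\gamma_{j_uj_v}-\gamma(z_u,z_v)|\le3\delta_0\quad\text{for all }u,v.$$

Each remaining microphone $i$ receives as its estimate $y_i$ the net point $z$ minimizing $\max_u|\hat\gamma_{ij_u}-\gamma(z,z_u)|$. If the search fails, set $y_i=0$.

### 3.2. Multiscale Refinement

Put

$$h_l=\frac{12n_0b\,2^l}{\eta pN},\qquad H_l=\frac{h_l}\delta,\qquad m_l=\left\lceil\frac{b\,l^2}{p\,h_l}\right\rceil,$$

and let $l_*$ be the largest $l$ with $h_l\le h_*$. For $l=l_*,\dots,1$, perform $n_0$ rounds. In each round, set aside a fresh batch of $m_l$ microphones and move every remaining $y_i$ by

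$$\frac1{2m_l}\sum_{j\in\text{batch}}\tau\!\left(\frac{|y_j-y_i|-r}{H_l}\right)\left(\frac{A_{ij}}p-\frac12\right)e_{ij}.\tag{4}$$

Here $\tau(\sigma)=(1-|\sigma|)_+$ and $e_{ij}=(y_j-y_i)/|y_j-y_i|$. A move longer than $H_l$ is shortened to length $H_l$. Since $\sum l^22^{-l}=6$, there are at most $\eta N$ references in total for large $N$.

To *complete* one estimate by another, align the second to the first by a least-squares isometry on their common microphones, and use it for those that the first lacks. Run the two stages twice with $\eta=1/4$ and disjoint references, and complete one run by the other. This gives a *preliminary estimate* of all $N$ positions.

### 3.3. Local Correction

Run the two stages with the given $\eta$. Let $N'$ be the number of non-references, and put $n=(1-\eta)N'$. For non-references $i,j$, define

$$t_{ij}=n(|y_j-y_i|-r).$$

Independently declare each such pair a *test* pair with probability $\eta$, and a *training* pair otherwise.

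The *type* of $i$ records $y_i$ and, for each $\ell\le k$, the ball of radius $\ell$ about $i$ in the graph of training pairs with $|t|\le\ell$. Each ball is taken up to rooted isomorphism and carries its values of $A$, $y$ and $t$. All real coordinates are rounded down to multiples of $2^{-k}$. A ball with more than $k$ vertices is replaced by a blank symbol. The $y_i$ are bounded, so the number of types is bounded independently of $N$.

For a map $f$ from types to $\mathbb R^2$, write $f_i=f(\text{type of }i)$ and $\hat Z_{ij}=\langle e_{ij},f_j-f_i\rangle$. Consider the convex quadratic

$$S(f)=\frac{1-\eta}{\eta N'}\sum_{(i,j)\text{ test}}\left[\hat Z_{ij}^2\mathbf 1\{0\le t_{ij}\le1\}-2\hat Z_{ij}\Big(\mathbf 1\{t_{ij}\le0\}-\frac{A_{ij}}p\Big)\mathbf 1\{|t_{ij}|\le k\}\right],\tag{5}$$

where the sum is over ordered pairs. Let $\hat f$ minimize $S$ to accuracy $1/k$ subject to $|f|\le k$. Set $\hat x_i=y_i+\hat f_i/n$, and complete this estimate by the preliminary one.

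The minimization has a bounded number of variables. For fixed parameters, the whole procedure takes $O(N^2)$ arithmetic operations.

## 4. THEORETICAL ANALYSIS

### 4.1. Evaluation Measure

Let $\mathbf X$ have rows $x_i^T$, and let $\mathbf L=\mathbb I-\mathbf 1\mathbf 1^T/N$. We use the measure of [1],

$$\operatorname{dist}(\mathbf X,\hat{\mathbf X})=\frac1N\big\|\mathbf L\mathbf X\mathbf X^T\mathbf L-\mathbf L\hat{\mathbf X}\hat{\mathbf X}^T\mathbf L\big\|_F .$$

Suppose that $\hat x_i=x_i+\xi_i/N$ after an isometry. Let $\Sigma_x,\Sigma_\xi,\Sigma_{x\xi}$ be the empirical covariance and cross-covariance matrices. Expanding the Gram matrix gives

$$N\operatorname{dist}(\mathbf X,\hat{\mathbf X})\le\big(2\operatorname{tr}(\Sigma_x\Sigma_\xi)+2\|\Sigma_{x\xi}\|_F^2\big)^{1/2}+\frac{\operatorname{tr}\Sigma_\xi}N .\tag{6}$$

By Hoeffding's inequality, $\Sigma_x=\mathbb I/4+o(1)$ with probability $1-O(N^{-5})$.

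### 4.2. Theoretical Guarantees

**Theorem 1.** *In the model of Section 2.1, fix $r=d_{\max}/a\in(0,1)$ and $p\in(0,1]$, and let $c_*$ be given by (3).*

*(i) There is a constant $C(r)$ such that $\sqrt6/(\pi r)\le c_*\le C(r)$.*

*(ii) For every $\varepsilon>0$ there are $\eta$, $k$ and $N_0$ such that, for $N\ge N_0$ and any noise, the estimator of Section 3 satisfies*

$$\operatorname{dist}(\mathbf X,\hat{\mathbf X})\le(c_*+\varepsilon)\frac{a^2}{pN}\tag{7}$$

*with probability greater than $1-N^{-3}$.*

*(iii) For Gaussian noise with any fixed $\varsigma>0$,*

$$\lim_{N\to\infty}\frac{pN}{a^2}\,\inf_{\hat{\mathbf X}}\Big(\mathbb E\operatorname{dist}(\mathbf X,\hat{\mathbf X})^2\Big)^{1/2}=c_* .$$

*The infimum is over all estimators that use the matrix $A$ and all measured distances, with no limit on computation.*

The bound (7) is smaller than the first term of (1) by a factor of order $N$, and smaller than the second by a factor of order $\sqrt N$. By (iii), the measured values do not improve even the leading constant once the pattern of missing entries is known.

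The theorem concerns a different estimator from that of [1], and it relies on the sharp cutoff in the model. The proof gives no explicit values of $k$ and $N_0$.

## 5. PROOFS

Positive constants $c,C$ depend only on $r$ unless stated otherwise. Throughout, $N$ is large in terms of all fixed parameters.

### 5.1. Rigidity

We need three facts about circles.

First, the support of $\lambda_x$ contains an arc of length at least $c$, directed toward the center of $D$. Hence

$$\lambda_x\{e:|\langle e,v\rangle|\ge c|v|\}\ge c\qquad(x\in D,\ v\in\mathbb R^2).\tag{8}$$

The matrix $W(x)=\int ee^T\lambda_x(de)$ is continuous in $x$, and $c\,\mathbb I\preceq W\preceq r\,\mathbb I$.

Second, the directions $e$ for which $x+re$ is within $H$ of $\partial D$ have length $O(\sqrt H)$, uniformly in $x$. This follows from the cosine rule and $r<1$.

Third, a smooth density on a circle of radius $r'$ has a Fourier transform that decays like $|\text{frequency}|^{-1/2}$, uniformly for $r'$ near $r$ [13, Ch. VIII]. Extend functions on $D$ by zero. For smooth $g$, the *circular averages* $v\mapsto\int g(e)v(\cdot+r'e)\,de$ are therefore compact on $L^2(D)$ and norm-continuous in $r'$.

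Let $(\Omega,P)$ be any probability space carrying a point $x\sim\mu$. For a square-integrable random vector $\xi$ on $\Omega$, put $\bar\xi(x)=\mathbb E[\xi\mid x]$ and

$$\mathcal L\xi=W(x)\xi-\mathcal K\bar\xi(x),\qquad \mathcal Kv(x)=\int ee^Tv(x+re)\,\lambda_x(de).$$

By reversal,

$$\mathcal E(\xi):=2\langle\xi,\mathcal L\xi\rangle_{L^2}=\int\mathbb E\langle e,\xi'-\xi\rangle^2\,d\Lambda,$$

where, in the last integral, $\xi$ and $\xi'$ are independent and conditioned on the locations $x$ and $x+re$. A *rigid field* is an affine map $\varrho(x)$ with antisymmetric linear part. Rigid fields lie in the kernel of $\mathcal L$.

**Lemma 1.** $\mathcal E(\xi)\ge c\min_\varrho\mathbb E|\xi-\varrho(x)|^2$, *the minimum being over rigid fields.*

*Proof.* We have $\mathcal E(\xi)=\mathcal E(\bar\xi)+2\langle\xi-\bar\xi,W(\xi-\bar\xi)\rangle$. On $L^2(\mu)$, the nonnegative operator $W-\mathcal K$ is a compact perturbation of an invertible one. It therefore has a spectral gap above its kernel, and it remains to identify the kernel.

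Suppose that $\langle e,v(x+re)-v(x)\rangle=0$ for $\Lambda$-almost all $(x,e)$. Mollification preserves this relation on a slightly smaller disc, so we may assume that $v$ is smooth. Let $\phi$ be the angle of $e$, let $e^\perp=\partial_\phi e$, and put $Y=\partial_\phi-r\,e^\perp\!\cdot\nabla_x$.

Since $Y(x+re)=0$, the function $F=\langle e,v(x)\rangle=\langle e,v(x+re)\rangle$ satisfies $Y^2F+F=0$. Computing this from the first expression for $F$ gives, at $x$,

$$\langle e,\partial_ev\rangle-2\langle e^\perp,\partial_{e^\perp}v\rangle+r\langle e,\partial_{e^\perp}^2v\rangle=0 .$$

This trigonometric polynomial in $\phi$ vanishes on an arc, hence for all $e$. Its even part in $e$ gives $\langle e,\partial_ev\rangle=2\langle e^\perp,\partial_{e^\perp}v\rangle$. Exchanging $e$ and $e^\perp$ shows that both sides vanish. The symmetric gradient of $v$ is thus zero, so $v$ is rigid. ∎

We also need a version with thickened circles and the supremum norm. Let $k_H(z)=\mathbf 1\{||z|-r|\le H\}/(2H)$. With $e$ the direction of $x'-x$, define

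$$\mathcal L_H\xi(\omega)=\int k_H(x'-x)\,ee^T\big(\xi(\omega)-\xi(\omega')\big)P(d\omega'),\qquad P_H=\mathbb I-\tfrac12\mathcal L_H .$$

**Lemma 2.** *There is $n_0=n_0(r)$ such that, for all sufficiently small $H$ and all bounded $\xi$,*

$$\|P_H\xi\|_\infty\le2\|\xi\|_\infty,\qquad\|P_H^{n_0}\xi-\varrho\|_\infty\le\tfrac18\|\xi\|_\infty,$$

*where $\varrho$ is the $L^2$ projection of $\xi$ on the rigid fields.*

*Proof.* The multiplication part $W_H$ of $\mathcal L_H$ satisfies $c\,\mathbb I\preceq W_H\preceq r\,\mathbb I$, and the kernel has mass at most $2r$. This gives the first bound, and also $0\preceq\mathcal L_H\preceq2r\,\mathbb I$ on $L^2$.

The operator $\mathcal L_H$ annihilates rigid fields. By the facts above, it converges to $\mathcal L$ in $L^2$ operator norm. Normalize $\|\xi\|_\infty=1$ and put $\xi_q=P_H^q(\xi-\varrho)$. Lemma 1 gives $\|\xi_q\|_2\le(1-c)^q$.

Let $\mathcal S$ be the positive scalar operator with kernel $k_H$. Pointwise, $|\xi_{q+1}|\le(1-c)|\xi_q|+\mathcal S|\xi_q|$. Thus the numbers $a_q^{(i)}=\|\mathcal S^i|\xi_q|\|_\infty$ satisfy

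$$a_{q+1}^{(i)}\le(1-c)a_q^{(i)}+a_q^{(i+1)},\qquad a_0^{(i)}\le C\quad(i=0,1,2).$$

By the Fourier decay, $k_H*k_H*k_H$ is bounded in $L^2(\mathbb R^2)$ uniformly in $H$. Hence $a_q^{(3)}\le C(1-c)^q$. It follows in turn that $a_q^{(2)}$, $a_q^{(1)}$ and $a_q^{(0)}$ tend to zero, uniformly in $H$ and $\xi$. ∎

### 5.2. Accuracy of the First Two Stages

**Lemma 3.** *Condition on the positions of the references and on the $B_{ij}$ among them. With probability $1-O(N^{-5})$ over this conditioning, there is an isometry $g$ with $|g(0)|\le1$ and the following property. The pairs $(x_i,y_i)$ of the non-references are conditionally i.i.d., $x_i\sim\mu$, and*

$$\mathbb E|y_i-gx_i|^4\le\frac C{(\eta pN)^4},\qquad \mathbb P\big(|y_i-gx_i|>N^{-1+o(1)}\big)\le N^{-10}.$$

*Proof.* Take $n_0$ from Lemma 2. We choose $\delta$, $h_*$ and $\delta_0$ small, in this order, and then $b$ large.

At any time, condition on the references used so far. The estimate of an unused microphone is then a fixed function of $\omega$, which consists of its position and its $B$-variables with the references. These $\omega$ are i.i.d. with a law $P$, and the next batch is a sample from the same law.

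*Step 1: initial positions.* By Hoeffding's inequality, each $\hat\gamma$ is accurate to $\delta_0$ except with superpolynomially small probability. With the same exception, every net point has $I$ candidates within $\delta_0$. The search then succeeds, and its output satisfies $|\gamma(x_{j_u},x_{j_v})-\gamma(z_u,z_v)|\le4\delta_0$.

We claim that, as $\delta_0\to0$, these inequalities force $\max_u|z_u-gx_{j_u}|\to0$ for suitable orthogonal maps $g$. Consider any Hausdorff limit $\mathcal R\subset D\times D$ of the sets $\{(x_{j_u},z_u)\}$. Its second projection is $D$, and $\gamma(x,x')=\gamma(z,z')$ for all $(x,z),(x',z')\in\mathcal R$.

Call $\{|x|\le1-r\}$ the core. A point lies in the core exactly when $\gamma(x,x)=r^2$. For such a point, $\gamma(x,x')$ is a function of $|x-x'|$ that is strictly decreasing on $[0,2r]$. So $\mathcal R$ defines a map $z\mapsto x$ of the core into itself that preserves all distances below $2r$. This map is locally an isometry, hence a single isometry, and it is orthogonal because it preserves the core.

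Every point of $D$ is at distance less than $2r$ from an open part of the core, and is determined by its distances to that part. Thus $\mathcal R$ is the graph of an orthogonal map, which proves the claim.

The last observation also shows that the continuous map $x\mapsto\gamma(x,\cdot)$ is injective. Its inverse is therefore uniformly continuous. For small $\delta_0$, every microphone with accurate values of $\hat\gamma$ satisfies $|y-gx|\le h_*/2\le h_{l_*}$. By Markov's inequality, the exceptional set has superpolynomially small $P$-measure, except with superpolynomially small probability.

*Step 2: one round.* Write $h,H,m$ for $h_l,H_l,m_l$. The update commutes with isometries, so assume that the current $g$ is the identity. Suppose that $y-x=\xi$ outside a *bad* set of measure $\beta$, where $\xi$ is defined everywhere and $\|\xi\|_\infty\le2^{n_0+1}h$. Take $\delta$ so small that this bound is at most $H$.

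Let $\beta(x)$ be the measure of the bad $\omega'$ for which $x'$ or $y'$ lies within $2H$ of the circle of radius $r$ about $x$. By Fubini's theorem, $\int\beta(x)\,d\mu\le CH\beta$. Hence $\beta(x)\le\delta h$ outside a set of measure $C\beta/\delta^2$.

Fix a good $\omega$ with $\beta(x)\le\delta h$. In the mean of (4), we may replace $y'$ by $x'+\xi'$ for every $\omega'$, at a cost of $O(\delta h)$. Put $\sigma=(|x'-x|-r)/H$ and $\epsilon=\langle e,\xi'-\xi\rangle/H=O(\delta)$. Then:

- the argument of $\tau$ is $\sigma+\epsilon+O(h^2/H)$;
- the estimated direction is $e+O(h)$;
- the conditional mean of $A/p-\frac12$ is $-\frac12\operatorname{sgn}\sigma$.

Moreover,

$$\tau(\sigma+\epsilon)=\tau(\sigma)-\epsilon\operatorname{sgn}(\sigma)\mathbf 1\{|\sigma|\le1\},$$

up to an error $O(\delta)$ that occurs only when $\sigma$ is within $O(\delta)$ of $\{-1,0,1\}$. This error contributes $O(\delta^2H)=O(\delta h)$.

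The term $\tau(\sigma)\operatorname{sgn}\sigma$ is odd. In polar coordinates it contributes $O(H^2)$ from the Jacobian and $O(H^{3/2})$ from directions near $\partial D$. The term linear in $\epsilon$ gives $-\frac12\mathcal L_H\xi$. For small $h_*$, the mean of (4) is therefore

$$-\tfrac12\mathcal L_H\xi(\omega)+O(\delta h).$$

The summands in (4) are bounded by $1/p$ and have second moment at most $CH/p$. By Bernstein's inequality, (4) deviates from its mean by more than $\delta h$ with probability at most $4\exp(-c\delta^3bl^2)$.

Let $U$ be the $P$-measure of the $\omega$ under consideration for which such a deviation occurs. It is a function of the batch, and its mean obeys the same bound. Replacing one batch member changes $U$ by at most $CH$, since only those $x$ within $2H$ of two circles are affected.

For a constant $R\ge32$ to be fixed below, put

$$u_l=R^{-l}\quad\text{if }l\le\sqrt{\log N},\qquad u_l=N^{-10}R^{-l}\quad\text{otherwise}.$$

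Choose $b$ so that $\mathbb EU\le\frac12R^{-l}e^{-16l^2}$. Then $\mathbb P(U>u_l)\le N^{-6}$. For large $l$ this is Markov's inequality. For small $l$ it is McDiarmid's inequality, because $mH^2=N^{-1+o(1)}$ and $u_l=N^{-o(1)}$.

Outside a set of measure $C\beta/\delta^2+u_l$, the new error is thus $P_H\xi+O(\delta h)$. These moves have length $O(h)$, so for small $\delta$ they are not shortened. On the exceptional set, define the new $\xi$ to be $P_H\xi$.

*Step 3: iteration.* Suppose that before phase $l$ the error is at most $h_l$ outside a set of measure $\beta_l$. Extend it by zero on that set and apply Step 2 $n_0$ times. For small $\delta$, the required bound on $\|\xi\|_\infty$ persists.

By Lemma 2, on the final good set the error is within $h_l/8+O(\delta h_l)$ of a rigid field of size $O(h_l)$. Absorb this field into $g$, at a cost of $O(h_l^2)$. The error is now at most $h_{l-1}$ outside a set of measure

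$$\beta_{l-1}\le C'(\beta_l+u_l),$$

where $C'$ does not depend on $b$. Take $R=\max(32,2C')$. Step 1 and induction give $\beta_l\le u_l$ for all $l$.

From phase $l$ onward, every estimate moves by at most $Ch_l$ in total, and so does $g$ on $D$. In particular $|g(0)|\le1$ for small $h_*$. The final error exceeds $Ch_l$ with probability at most $u_l$, and it never exceeds $Ch_{l_*}$. Summing $h_l^4u_{l-1}$ gives the moment bound. Taking $l=\lfloor\sqrt{\log N}\rfloor+1$ gives the tail bound. ∎

Any fixed set of at least $N/2$ microphones has empirical covariance at least $\mathbb I/8$, except with exponentially small probability. On this event, two isometries whose root-mean-square difference on the set is $s$ differ by at most $Cs$ on $D$. So completion adds at most a constant times the root-mean-square errors of the two estimates.

Lemma 3 and Hoeffding's inequality now show that the preliminary estimate $\tilde x$ satisfies, after an isometry,

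$$\frac1N\sum_i|\tilde x_i-x_i|^4\le\frac C{(pN)^4}\tag{9}$$

with probability $1-O(N^{-5})$.

### 5.3. Convergence to the Tree

Let $\mathcal Q_K$ be the weakly compact set of laws of $(x,\theta)$ for which $x$ is uniform on a unit disc with center in $D$ and $\mathbb E|\theta|^4\le K$. The tree model is translated along with the disc.

Fix $\eta\in[0,1/4]$ and $T>0$. Draw $N'$ independent pairs from $Q\in\mathcal Q_K$, and put $n=(1-\eta)N'$ and $y_i=x_i-\theta_i/n$. Define $A_{ij}$, $t_{ij}$, $e_{ij}$ and the test marks as before. Let $\Gamma$ be the graph of pairs with $|t_{ij}|\le T$.

The candidate limit is the tree model restricted to $|t|\le T$, with $y=x$, intensity multiplied by $1/(1-\eta)$, and independent test marks. Its training edges have exactly the intensity of Section 2.2.

A *local statistic* $\Phi_i$ is a fixed function of the marked ball of a fixed radius about $i$ in $\Gamma$. We require that it be almost surely continuous under each limit law, and bounded by a constant times $1+\deg i+|\theta_i|^2$.

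**Lemma 4.** *If $Q_N\to Q$ in $\mathcal Q_K$, the marked balls about microphones 1 and 2 converge in law to independent copies of the limit ball. For every local statistic, the limit expectation $\mathbb E_Q\Phi_o$ is continuous on $\mathcal Q_K$. Uniformly over $Q\in\mathcal Q_K$ supported in a given range $|\theta|\le N^{o(1)}$,*

$$\frac1{N'}\sum_i\Phi_i=\mathbb E_Q\Phi_o+o(1)$$

*with probability $1-O(N^{-5})$.*

*Proof.* After translations that converge, we may assume that the disc is $D$. Let $s_{ij}=n(d_{ij}-r)$, and first consider the graph $\{|s_{ij}|\le T'\}$ without the $\theta_i$.

Explore a ball and fix a finite tree shape. In polar coordinates, each child contributes a factor $(N'-O(1))(r+s/n)/(\pi n)$ to the density of $(x_o,(e_j,s_j)_j)$, provided that it lies in $D$. The probability that no other point falls in the explored annuli tends to the Poisson void probability. For almost all parameter values, no further edge joins the explored points when $N$ is large. The densities thus converge almost everywhere to those of the Poisson tree. By Scheffé's lemma they converge in $L^1$.

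Next attach the $\theta_j$, and test against a product of bounded continuous functions $g_j(\theta_j)$. Conditioning on the positions turns this product into $\prod_jG_{N,j}(x_j)$, where $G_{N,j}=\mathbb E_{Q_N}[g_j(\theta)\mid x]$. Each $G_{N,j}$ is bounded and converges weakly in $L^2$ to its counterpart for $Q$.

Approximate the limiting density, multiplied by any bounded test function of the geometry, in $L^1$ by sums of products of smooth functions of the separate variables. Integrating out a leaf then applies operators that converge in norm to a compact circular average. The result converges strongly and stays bounded, so its product with the parent's factor converges weakly. Repeating this up to the root proves convergence with the marks $\theta_j$. The same argument applies to two roots.

On these edges, $t_{ij}=s_{ij}-\langle e_{ij},\theta_j-\theta_i\rangle+o(1)$ in probability. The shifting property converts the limit into the tree model.

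To remove the cutoff $T'$, note that $|s_{ij}-t_{ij}|\le|\theta_i|+|\theta_j|$. Charge each edge to its endpoint with the larger $|\theta|$, and integrate over the uniform position of the other endpoint. The expected number of edges of $\Gamma$ at a vertex with $|s|>T'$ is then at most

$$C\,\mathbb E\big[(T+2|\theta|)\mathbf 1\{T+2|\theta|>T'\}\big].$$

This tends to zero uniformly on $\mathcal Q_K$ as $T'\to\infty$. In particular, the degrees in $\Gamma$ are uniformly integrable. Summing degrees then shows:

$(*)$ A vertex set of vanishing expected density has a fixed-radius neighborhood of vanishing expected density.

We may therefore let $T'\to\infty$, which proves the first assertion.

Uniform integrability gives $\mathbb E_{Q_N}\Phi_1\to\mathbb E_Q\Phi_o$ whenever $Q_N\to Q$. On a compact metric space, this implies that the limit is continuous and the convergence is uniform.

Finally, if $|\theta|\le N^{o(1)}$, the maximal degree is $N^{o(1)}$ in every $L^q$. Resampling one microphone and its pair variables thus changes $\sum_i\Phi_i$ by $N^{o(1)}$ in every $L^q$. Burkholder's inequality for the vertex-exposure martingale bounds the fluctuation of the average by $N^{-1/2+o(1)}$ in every $L^q$. Markov's inequality finishes the proof. ∎

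### 5.4. The Lower Bound

**Lemma 5.** *For Gaussian noise with fixed $\varsigma>0$,*

$$\liminf_{N\to\infty}N^2\inf_{\hat{\mathbf X}}\mathbb E\operatorname{dist}(\mathbf X,\hat{\mathbf X})^2\ge V/2 .$$

*Proof.* Let $G=\mathbf L\mathbf X\mathbf X^T\mathbf L$. By exchangeability, $N^2\mathbb E\operatorname{dist}^2$ is at least $1-1/N$ times the minimal mean-square error of $NG_{12}$. Extra information can only reduce that error.

Fix $M$ and $\ell$. Draw independent $\theta_i\sim\kappa_M$ and reveal $y_i=x_i-\theta_i/N$. Form $\Gamma$ with $\eta=0$ and $T=2M$. Also reveal every $\theta_i$ at graph distance at least $\ell$ from $\{1,2\}$.

By Lemma 4, with probability tending to one the two balls are disjoint trees, and all their $y_i$ are farther than $M/N$ from $\partial D$. Their sizes are tight. Given $y$, the unrevealed $\theta_i$ are then independent with density $\kappa_M$. The $A_{ij}$ outside $\Gamma$ carry no information about them, since $|s_{ij}-t_{ij}|\le2M$. Within the balls, replacing $s_{ij}$ by $t_{ij}+\langle e_{ij},\theta_j-\theta_i\rangle$ changes a label with probability $o(1)$.

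Now consider the measured values. For $|d-d'|\le d/2$, the Kullback–Leibler divergence between $\mathcal N(d,\varsigma^2d^2)$ and $\mathcal N(d',\varsigma^2d'^2)$ is at most $C(1+\varsigma^{-2})(d-d')^2/d^2$.

For a given $i$, we have $\sum_{j\ne i}|y_i-y_j|^{-2}\le N^{3/2}$ with probability tending to one. Indeed, no distance is below $N^{-0.6}$ with such probability, and the remaining sum has mean $O(N\log N)$. By $(*)$, the bound holds throughout both balls.

Generate the measured values, given $A$, as though the unrevealed $\theta_i$ were zero. This costs a divergence of $O(N^{-1/2})$ per unrevealed vertex, hence $o(1)$ in total variation. After the change, the values carry no further information about those vectors.

Up to a known quantity,

$$NG_{12}=\langle\theta_1,y_2\rangle+\langle y_1,\theta_2\rangle+o(1),$$

because the centroid tends to zero and each unrevealed vector moves it by $O(N^{-2})$. Restrict to balls of bounded size, and later let the bound grow. The minimal mean-square error of a bounded variable is continuous in total variation. So, up to $o(1)$, the conditional error is

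$$y_2^T\Sigma_1y_2+y_1^T\Sigma_2y_1,$$

where $\Sigma_1,\Sigma_2$ are the expected posterior covariances at the roots of the two finite trees. These are bounded continuous functions of the edge parameters.

The two limit trees are independent, and $\mathbb Ex_ox_o^T=\mathbb I/4$. The expectation therefore tends to $V_{M,\ell}/2$. Take the supremum over $M$ and $\ell$. ∎

The preliminary estimate is always bounded. By (6) and (9), its mean-square error is at most $C/(pN)^2$ for large $N$. Lemma 5 gives

$$V\le C/p^2,\tag{10}$$

which is the upper bound in Theorem 1(i).

### 5.5. An Entropy Identity on the Tree

From here on, constants may also depend on $p$. In this subsection, every $Q_x$ has a density $\rho_x$ that is either $\kappa_M$ or a convolution of $\kappa_M$ with another law, and $\mathbb E|\theta|^4<\infty$. Convolution decreases Fisher information, so

$$\int|\nabla\rho_x|^2/\rho_x\le\int|\nabla\kappa_M|^2/\kappa_M=24/M^2 .$$

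We use two families of posteriors that satisfy (2).

- The *free* posterior with cutoff $T$ conditions on the whole labelled subtree reached through edges with $|t|\le T$.
- The *wired* posterior, for the prior $\kappa_M$ and $T=2M$, is the limit as $\ell\to\infty$ of the posteriors that also condition on all hidden vectors at depth at least $\ell$.

The wired limit exists by reverse martingale convergence. It is the conditional law given the intersection of these $\sigma$-fields, and its mean-square error is $\lim_\ell V_{M,\ell}\le V$. Equation (2) passes to the limit, because the $\psi_j$ converge almost everywhere and the limiting normalizer is almost surely positive.

Given $(x,e)$, take independent root posteriors $\nu,\nu'$ at $x$ and $x+re$. Let $F$ be the random distribution function of

$$Z=\langle e,U'-U\rangle,\qquad(U,U')\sim\nu\otimes\nu' .$$

With $\mathsf h$ the binary entropy, define

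$$\varphi(z)=\mathsf h(pz)-z\,\mathsf h(p)=\int_0^1\frac{p\,(w\wedge z-wz)}{w(1-pw)}\,dw,\qquad \mathcal I=\int\mathbb E\int_{\mathbb R}\varphi(F(y))\,dy\,d\Lambda .\tag{11}$$

The two expressions for $\varphi$ agree because both vanish at 0 and 1 and satisfy $-\varphi''(z)=p/(z(1-pz))$. In particular, $-\varphi''\ge p$. Let $\mathcal I_T$ denote $\mathcal I$ with the $w$-integral restricted to $[F(-T),F(T)]$.

**Lemma 6.** *For either family, with mean-square error $v$ at the root,*

$$|\mathcal I_T-4|\le10\sqrt v/M .$$

*Proof.* Condition on $x=x_o$ and on $(e_j,t_j,\nu_j)$ for the children. The joint density of $\theta_o$ and the label vector $\alpha$ is $\rho_x(u)\prod_j\psi_j^{\alpha_j}(u)$. Let $m(\alpha)$ be the posterior mean.

By (2), the projection of $\nu_j$ on $e_j$ has a density $f_j$, and

$$\nabla\psi_j^1(u)=-\nabla\psi_j^0(u)=p\,f_j(\langle e_j,u\rangle-t_j)\,e_j .$$

The integrals of $(1+|u|)\rho_x(u)$ over lines are bounded. Hence the field $(u-m(\alpha))\rho_x\prod_j\psi_j^{\alpha_j}$ lies in $W^{1,1}(\mathbb R^2)$, and its divergence integrates to zero.

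Sum this identity over $\alpha$ and take expectations. In the term that differentiates $\psi_j$, summing over $\alpha_j$ cancels $u$. We obtain

$$2+\mathbb E\langle\theta_o-m,\nabla\log\rho_x(\theta_o)\rangle=\mathbb E\sum_jp\,\langle e_j,m_j^1-m_j^0\rangle\int f_j(\langle e_j,u\rangle-t_j)\,\nu_{o\setminus j}(du).\tag{12}$$

Here $\nu_{o\setminus j}$ is (2) with the factor $j$ omitted, and $m_j^1,m_j^0$ are the posterior means for the two values of $\alpha_j$.

By Mecke's formula [14], the children other than $j$ form a Poisson process with the original law. Thus $\nu_{o\setminus j}$ and $\nu_j$ are distributed as $\nu$ and $\nu'$. With $z=-t$, the right side of (12) equals

$$\int\mathbb E\int_{-T}^Tp\,F'(z)\,\big\langle e,\ \mathbb E[U\mid\alpha=1]-\mathbb E[U\mid\alpha=0]\big\rangle\,dz\,d\Lambda .$$

In the inner expectations $\nu,\nu'$ are fixed, and $\alpha$ is Bernoulli with mean $p\mathbf 1\{Z\le z\}$. The integrand is nonnegative, because $\mathbb P(\alpha=1\mid U)$ increases with $\langle e,U\rangle$.

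Reversal exchanges $U$ and $U'$ and leaves $Z$ unchanged. Adding the reversed expression shows that twice the right side of (12) is

$$\int\mathbb E\int_{-T}^Tp\,F'(z)\big(\mathbb E[Z\mid\alpha=0]-\mathbb E[Z\mid\alpha=1]\big)\,dz\,d\Lambda .$$

Hoeffding's covariance identity gives

$$\mathbb E[Z\mid\alpha=0]-\mathbb E[Z\mid\alpha=1]=-\frac{\operatorname{Cov}(Z,\alpha)}{\operatorname{Var}\alpha}=\frac{\int\big(F(y\wedge z)-F(y)F(z)\big)dy}{F(z)(1-pF(z))}.$$

Substituting $w=F(z)$ turns the preceding integral into $\mathcal I_T$. By the Cauchy–Schwarz inequality, the expectation on the left of (12) is at most $\sqrt{24v}/M$ in absolute value. ∎

For the wired family, $|Z|\le2M$, so $\mathcal I_T=\mathcal I$. By (10),

$$\mathcal I^{\rm wired}\to4\qquad(M\to\infty).\tag{13}$$

This yields the lower bound in Theorem 1(i). Integration by parts gives

$$\int\varphi(F(y))\,dy=-\operatorname{Cov}\big(Z,\varphi'(F(Z))\big)\le\|\varphi'\|_2\sqrt{\operatorname{Var}Z}.$$

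Since $-\varphi''(w)\le p/(w(1-w))$,

$$\|\varphi'\|_2^2=\iint(w\wedge z-wz)\varphi''(w)\varphi''(z)\,dw\,dz\le p^2\int_0^1\log^2\frac w{1-w}\,dw=\frac{p^2\pi^2}3 .$$

Also $\int\mathbb E\operatorname{Var}Z\,d\Lambda\le2rV$, because $W\preceq r\,\mathbb I$. Hence (13) gives $4\le(p\pi/\sqrt3)\,2r\sqrt V$, that is, $c_*\ge\sqrt6/(\pi r)$.

The value 4 in Lemma 6 is the same for both families. This is what makes the revealed vectors dispensable.

**Lemma 7.** *Every prior $Q$ with $\mathbb E|\theta|^4<\infty$, with or without densities, satisfies $\operatorname{mmse}(Q)\le V$.*

*Proof.* Constants here may depend on $Q$. Consider the tree model with hidden vectors $\theta_i=\chi_i+\zeta_i$, where $\chi_i\sim Q_{x_i}$ and $\zeta_i\sim\kappa_M$ are independent. Let $m=\mathbb E[\theta_o\mid\mathcal O]$ and $v_M=\mathbb E|\theta_o-m|^2\le CM^2$.

*Step 1: the free posterior.* As $T\to\infty$, the free posteriors converge weakly, almost surely, to the posterior given $\mathcal O$. Their errors converge to $v_M$. Lemma 6 and Fatou's lemma give, for the limit,

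$$\mathcal I^{\rm free}\le4+10\sqrt{v_M}/M\le C .$$

By concavity, $\varphi(w)\ge c\min(w,1-w)$. So, for fixed $\nu,\nu'$,

$$\int\varphi(F(y))\,dy\ge c\,\mathbb E|Z-\mathbb EZ|\ge c\,\mathbb E|\langle e,U-\mathbb EU\rangle| .$$

With (8), this gives $\mathbb E|\theta_o-m|\le C$. Since $\mathbb E|\theta_o-m|^4\le CM^4$, Hölder's inequality gives $v_M\le CM^{4/3}$. Therefore

$$\mathcal I^{\rm free}\le4+o(1)\qquad(M\to\infty).\tag{14}$$

*Step 2: comparison.* Refine $\mathcal O$ by revealing all $\chi_i$ and the $\zeta_i$ at depth at least $\ell$, and intersect over $\ell$. By the shifting property, the resulting posterior of $\theta_o$ is a wired posterior translated by $\chi_o$. Translations do not affect $\mathcal I$.

Let $F_1$ and $F$ be the refined and free distribution functions in (11). Then $F$ is the conditional expectation of $F_1$ given the observations of the two trees. Using $-\varphi''\ge p$, (13) and (14), we find

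$$\frac p2\int\mathbb E\|F_1-F\|_2^2\,d\Lambda\le\mathcal I^{\rm free}-\mathcal I^{\rm wired}\le o(1).$$

In each tree, redraw all $(\chi_i,\zeta_i)$ from their conditional law given $\mathcal O$, and recompute the refined posterior. This produces $F_2$, and $\|F_1-F_2\|_2\to0$ in measure under $\Lambda\otimes\mathbb P$.

Let $d$ be the absolute difference of the means of $F_1$ and $F_2$. If both variances are at most $K$, then Cauchy–Schwarz near the means and Chebyshev's inequality in the tails give

$$d\le\|F_1-F_2\|_2\sqrt{2R+d}+4K/R\qquad\text{for every }R>0 .$$

The variances have expectation bounded by a multiple of $V$. Hence $d\to0$ in measure.

Let $m_1,m_2$ be the original and redrawn refined means of $\theta_o$, and put $\Delta=m_1-m_2$. Define $\Delta'$ likewise on the second tree. Then $d=|\langle e,\Delta'-\Delta\rangle|$. Given $(x,e)$, the vector $\Delta'$ is symmetric and independent of $\Delta$, so

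$$\mathbb P(|\langle e,\Delta\rangle|>s)\le2\,\mathbb P(d>s)\qquad(s>0).$$

By (8), $m_1-m_2\to0$ in probability. Note that $m_2$ is a randomized function of $\mathcal O$ alone, while $\mathbb E|\theta_o-m_1|^2\le V$.

*Step 3: return to $Q$.* By the shifting property, an observer of the model with hidden vectors $\chi_i$ can produce $\mathcal O$ by drawing independent $\zeta_i$ and shifting the $t_j$. This observer can compute the projection $\hat\chi$ of $m_2-\zeta_o$ on the disc of radius $R$. Then

$$\mathbb E|\chi_o-\hat\chi|^2\le\mathbb E\big(|\theta_o-m_1|+\min(|\Delta|,2R)\big)^2+4\,\mathbb E\big[|\chi_o|^2\mathbf 1\{|\chi_o|>R\}\big].$$

Randomization cannot improve on the posterior mean. Let $M\to\infty$ and then $R\to\infty$. ∎

### 5.6. The Upper Bound

Fix $\eta$ and condition on the references as in Lemma 3. Rename $gx_i$ as $x_i$, and put $\theta_i=n(x_i-y_i)$. The pairs $(x_i,\theta_i)$ are i.i.d., and they are independent of the $B_{ij}$ between non-references.

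Replace $\theta_i$ by zero whenever the tail bound of Lemma 3 is exceeded. This changes the sample with probability at most $N^{-9}$. The resulting law $Q$ lies in $\mathcal Q_K$ with $K=C\eta^{-4}$, and Lemma 4 applies. This law is random and unknown to the estimator, so we need bounds that are uniform on $\mathcal Q_K$. We write $o_k(1)$ for quantities that vanish as $k\to\infty$, uniformly on that set.

*Types are sufficient.* On the tree, write $\theta=\theta_o$ and put

$$m=\mathbb E[\theta\mid\text{type of }o],\qquad\xi^\circ=m-\theta,\qquad R_k(Q)=\mathbb E|\xi^\circ|^2 .$$

By Lemma 4, $R_k$ is an infimum of continuous functions of $Q$, so it is upper semicontinuous. The types refine as $k$ grows, and together they generate $\mathcal O$. Hence $R_k(Q)$ decreases to $\operatorname{mmse}(Q)$, which is at most $V$ by Lemma 7. For each $s>0$, the increasing open sets $\{R_k<V+s\}$ cover the compact set $\mathcal Q_K$. Therefore

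$$\mathbb E|\xi^\circ|^2\le V+o_k(1).\tag{15}$$

*The score measures $\mathcal E$.* The finitely many coefficients of $S$ are averages of local statistics. In the limit, the training components at the two ends of a test edge are independent tree models. With $Z=\langle e,\theta'-\theta\rangle$,

$$\int_{-k}^k\big(\mathbf 1\{t\le0\}-\mathbf 1\{t+Z\le0\}\big)\,dt$$

equals $Z$ clipped to $[-k,k]$. Clipping changes $Z$ by $O(K/k^3)$ in mean. By Lemma 4, with probability $1-O(N^{-5})$ and uniformly over $|f|\le k$,

$$S(f)=\mathcal E(f-\theta)-\mathcal E(\theta)+O(K/k^2)+o(1).$$

The map $m\mathbf 1\{|m|\le k\}$ is admissible, and it is within $\sqrt K/k$ of $m$ in $L^2$. Regard $\hat f$ as a fixed function on types. For large $N$ we obtain

$$\mathcal E(\hat f-\theta)\le\mathcal E(\xi^\circ)+o_k(1).\tag{16}$$

*The minimizer is close to $m$.* Write $\hat f-m=\Delta_0+\varrho(x)$, where $\varrho$ is the projection on the rigid fields. Then $\|\varrho\|_2\le k+K^{1/4}$.

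The type determines $x$ to within $2^{1-k}$. Hence $\varrho$ and $\Delta_0$ are within $o_k(1)$ of functions of the type. Since $W$ is uniformly continuous and $\mathcal K$ is compact, $\mathcal L\Delta_0$ is within $o_k(1)(1+\|\Delta_0\|_2)$ in $L^2$ of such a function.

All functions of the type are orthogonal to $\xi^\circ$. Expanding (16) and using Lemma 1 gives

$$c\|\Delta_0\|_2^2\le\mathcal E(\Delta_0)\le4|\langle\xi^\circ,\mathcal L\Delta_0\rangle|+o_k(1)\le o_k(1)(1+\|\Delta_0\|_2).$$

Thus $\|\Delta_0\|_2=o_k(1)$. By (15) and the same orthogonality, $\xi=\hat f-\theta-\varrho(x)=\xi^\circ+\Delta_0$ satisfies

$$\mathbb E|\xi|^2\le V+o_k(1),\qquad\mathbb E\xi=o_k(1),\qquad\mathbb E\xi x^T=o_k(1).\tag{17}$$

The corresponding empirical moments are polynomials in the bounded parameters $(\hat f,\varrho)$, whose coefficients are averages of local statistics. So they also satisfy (17), with probability $1-O(N^{-5})$.

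*Conclusion.* For the non-references,

$$\hat x_i=x_i+\varrho(x_i)/n+\xi_i/n .$$

An isometry removes $\varrho$ at a cost of $O(n^{-2})$ in root mean square, for fixed $k$. Also $1\le N/n\le(1-\eta)^{-2}$.

Once $k$ is large, the root-mean-square error on the non-references is at most $C/N$, with $C$ independent of $\eta$. By (9), the aligned preliminary estimate then has fourth empirical error moment at most $C/N^4$. By Cauchy–Schwarz, the at most $\eta N$ references contribute at most $C\sqrt\eta$ to the mean square of the errors multiplied by $N$.

Inserting these bounds in (6), we obtain, with probability $1-O(N^{-5})$,

$$N^2\operatorname{dist}(\mathbf X,\hat{\mathbf X})^2\le\frac V2+C\sqrt\eta+o_k(1)+o(1).$$

Choose $\eta$ small, then $k$ large, then $N$ large. This proves Theorem 1(ii).

The output is always bounded, so the failure event contributes $o(N^{-2})$ to the mean-square error. Part (ii) therefore gives the upper bound in (iii), and Lemma 5 gives the lower bound. Part (i) was proved in (10) and after (13). This completes the proof of Theorem 1. ∎

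## 6. CONCLUSIONS

For microphones placed uniformly on a disc, with known fixed $p$ and $d_{\max}<a$ and Gaussian noise of a fixed positive level, the optimal root-mean-square calibration error is asymptotic to $c_*a^2/(pN)$. An estimator that reads only the pattern of missing distances approaches this constant in quadratic time. The upper and lower bounds meet because the same entropy identity holds on the limiting tree with and without revealed boundary values. We have not obtained a closed form for $c_*$, nor treated ranges that shrink with $N$ or cutoffs that are gradual.

## References

[1] M. J. Taghizadeh, A. Asaei, P. N. Garner, and H. Bourlard, "Ad-hoc microphone array calibration from partial distance measurements," in *Proc. HSCMA*, 2014.

[2] M. J. Taghizadeh, R. Parhizkar, P. N. Garner, H. Bourlard, and A. Asaei, "Ad hoc microphone array calibration: Euclidean distance matrix completion algorithm and theoretical guarantees," *Signal Processing*, vol. 107, 2015; arXiv:1409.0203.

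[3] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," *Foundations of Computational Mathematics*, vol. 13, 2013; arXiv:1103.1417.

[4] A. Karbasi and S. Oh, "Robust localization from incomplete local information," arXiv:1110.3018, 2011.

[5] V. Dani, J. Díaz, T. P. Hayes, and C. Moore, "Reconstruction of random geometric graphs: Breaking the $\Omega(r)$ distortion barrier," arXiv:2107.14323, 2021.

[6] D. Huang, A. Jiao, S. Li, and Z. Li, "Graph matching in random geometric graphs II: Information-theoretic limits," arXiv:2612.38487, 2026.

[7] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[8] D. Aldous and J. M. Steele, "The objective method: Probabilistic combinatorial optimization and local weak convergence," in *Probability on Discrete Structures*. Springer, 2004.

[9] E. Mossel, J. Neeman, and A. Sly, "Belief propagation, robust reconstruction and optimal recovery of block models," *Annals of Applied Probability*, vol. 26, 2016.

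[10] E. Abbe, E. Cornacchia, Y. Gu, and Y. Polyanskiy, "Stochastic block model entropy and broadcasting on trees with survey," arXiv:2101.12601, 2021.

[11] Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations," arXiv:2211.15242, 2022.

[12] S. Amari, "A universal theorem on learning curves," *Neural Networks*, vol. 6, 1993.

[13] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
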